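# Euclidean-regularised Optimal Transport in Deterministic Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm for Optimal Transport between two measures on at most $n$ points, regularised by the squared Euclidean norm. For every regularisation parameter $\gamma\ge0$,  it returns a feasible $\varepsilon$-optimal plan in $n^2(\log n)^{O(1)}$ arithmetic operations, even for quasi-polynomially small $\varepsilon$. Pasechnyuk, Persiianov, Dvurechensky and Gasnikov obtained $O(n^3\|C\|_\infty/\varepsilon)$ through this regularisation, and the best earlier deterministic bound at high accuracy was $n^{2+o(1)}$. The new bound is optimal up to logarithmic factors. It also gives a deterministic nearly linear time algorithm for the exact assignment and transportation problems.

## 1 Introduction

Let $a\in\mathbb R^n_+$ and $b\in\mathbb R^m_+$ be probability vectors with $n\ge m$, and let $C\in\mathbb R_+^{n\times m}$. A *plan* is a matrix $X\ge0$ with $X\mathbf 1_m=a$ and $X^\top\mathbf 1_n=b$. The Optimal Transport (OT) problem is
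$$\min_{X\text{ a plan}}\ \langle C,X\rangle,\tag{1}$$
and its Euclidean-regularised version is
$$\min_{X\text{ a plan}}\ \Big\{f(X)\equiv\langle C,X\rangle+\tfrac\gamma2\|X\|_2^2\Big\}.\tag{2}$$
A plan is *$\varepsilon$-optimal* if its value exceeds the minimum by at most $\varepsilon$. Pasechnyuk et al. [14] solve (2) with $\gamma\propto\varepsilon$ by first-order methods, and so find an $\varepsilon$-optimal plan for (1) in $O(n^3\|C\|_\infty/\varepsilon)$ operations.

**Contribution.** Theorem 4 solves (2) for every $\gamma\ge0$, and hence also (1), deterministically in $\widetilde O(n^2)$ operations. Here $\widetilde O$ hides powers of $\log n$. We assume throughout that $\log((\|C\|_\infty+\gamma)/\varepsilon)\le(\log n)^{O(1)}$. The operations counted are $+,-,\times,/,\sqrt{\ }$ and comparisons.

**Table 1.** Arithmetic complexity of finding an $\varepsilon$-optimal plan for (1), with $\|C\|_\infty=1$.

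| Method | Operations | Deterministic |
|---|---|---|
| Euclidean Sinkhorn–Knopp [14] | $O(n^{7/2}/\varepsilon^2)$ | yes |
| Euclidean APDAGD and AAM [14] | $O(n^3/\varepsilon)$ | yes |
| Dual extrapolation [10] | $\widetilde O(n^2/\varepsilon)$ | yes |
| Combinatorial scaling [12] | $O(n^2/\varepsilon+n/\varepsilon^2)$ | yes |
| Almost-linear time flows [3, 4] | $n^2\,2^{O(\log^{5/6}n\log\log n)}$ | yes |
| Robust interior point methods [5, 6] | $\widetilde O(n^2)$ | no |
| **This paper, Theorem 4** | $\widetilde O(n^2)$ | **yes** |

Section 2 reviews earlier work and credits the ideas we borrow. Section 3.1 passes to a dual problem, and Section 3.2 builds sparse models of it. Sections 3.3–3.5 present the algorithm, its convergence and its complexity. Section 4 discusses limitations.

## 2 Background

Euclidean regularisation is valued for its sparse plans [2]. The bounds of [14] for it are polynomial in $1/\varepsilon$, as are those of the first-order and scaling methods for (1) in [1, 10, 12].

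High accuracy is reached by flow algorithms. Nearly linear time for (1) was obtained with randomisation in [5, 6], and a recent preprint [17] gives nearly linear expected time for minimum-cost flow on all graphs. Chen et al. [7] solve flow problems with convex edge costs, which include (2), in almost-linear time. Their method was derandomised in [4], which also describes the obstacles to derandomising [6]. The fastest deterministic bound we know for (1) at high accuracy is that of [3], and its overhead exceeds every power of $\log n$. The recent combinatorial algorithm [9] also takes $n^{2+o(1)}$ time.

We use three published tools: deterministic expander decomposition [8], expander pruning [15], and the min-ratio cut data structure [3]. Several ideas are borrowed as well:

- recursive preconditioning, from Laplacian solvers [16];
- replacing an expander by a sparse explicit one, from [8];
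- using expanders to detect edges whose potential difference has changed, from [5, 6];
- descent along min-ratio cuts, from [3], which follows [7].

The decomposition and the cut data structure both have superpolylogarithmic overhead. The new ingredient is a recursion that absorbs it. We decompose only small blocks of the cost matrix. We also move to the minimiser of each sparse model along a homotopy of $\widetilde O(J)$ stages, whose optimality gaps add up to only an $O(1/J)$ fraction of the progress made. Deeper levels therefore handle geometrically fewer matrix entries, and the cut data structure is needed only at the last level.

## 3 Theoretical guarantees

### 3.1 Common reasoning

Rescale so that $\|C\|_\infty+\gamma\le1$ and $\varepsilon\le1/2$. Replacing $\gamma$ by $\max\{\gamma,\varepsilon\}$ changes $f$ by at most $\varepsilon/2$ on plans. It is thus enough to reach accuracy $O(\varepsilon)$ when $\gamma\ge\varepsilon$. Adding rows of zero mass, we may assume that $n$ is large. Put $U=n/\varepsilon$ and $L=\log U=\widetilde O(1)$.

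**The dual problem.** Regard rows and columns as vertices with potentials $y_v$. Potentials matter only up to a common shift, and we normalise $y_o=0$ at one vertex $o$. For $\tau>0$ let
$$\chi_\tau(t)=\max_{x>0}\{-tx-\tfrac\gamma2x^2+\tau\ln x\},\qquad x_\tau(t)=-\chi_\tau'(t)=\frac{\sqrt{t^2+4\gamma\tau}-t}{2\gamma}.$$
With $\zeta=U^{-10}$, define
$$\Phi_\tau(y)=\sum_{i,j}\chi_\tau(c_{ij}+y_i-y_j)+\sum_ia_iy_i-\sum_jb_jy_j+\frac\zeta2\sum_{v\ne o}(y_v-y_o)^2 .$$

A *term* $e$ consists of two vertices $u,v$, a weight $w_e\ge1$ and a function $\psi_e$ with $\psi_e''=w_e/\ell_e^2$, where the *length* $\ell_e(\cdot)>0$ is 1-Lipschitz. This is a form of self-concordance [13]. Write $y_e=y_u-y_v$. An *objective* $F$ is a shift-invariant affine function plus a sum of terms $\psi_e(y_e)$, and $|F|$ is its number of terms.

The function $\Phi_\tau/\tau$ is an objective with unit weights. Indeed, $\chi_\tau''/\tau=1/(s^2+\gamma\tau)$ for $s=\tau/x_\tau(t)$, and $|ds/dt|\le1$. The quadratic terms have constant length. We call them *anchors*, and every objective below contains them.

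Put $q(r)=\min\{r^2,|r|\}$. We use $q(r+r')\le4(q(r)+q(r'))$ and
$$\nu|r|\le q(r)+\nu^2\qquad(0\le\nu\le1).\tag{3}$$
Let $D_e(x',x)=\psi_e(x')-\psi_e(x)-\psi_e'(x)(x'-x)$ and $r=|x'-x|/\ell_e(x)$. Integrating the bounds on $\psi_e''$ gives
$$D_e(x',x)\ge \tfrac14 w_eq(r),\tag{4}$$
$$D_e(x',x)\le w_er^2,\qquad|\psi_e'(x')-\psi_e'(x)|\le 2w_er/\ell_e(x)\qquad\text{if }r\le\tfrac12.\tag{5}$$
For $V_F(y,z)=\sum_{e\in F}w_e\,q\big((z_e-y_e)/\ell_e(y_e)\big)$, inequality (4) yields
$$\langle\nabla F(y)-\nabla F(z),y-z\rangle\ge \tfrac14V_F(y,z).\tag{6}$$

We start from $y=0$ and $\tau=1/(nm)$. In each *round* we minimise $\Phi_\tau/\tau$ and then halve $\tau$. The last round is the first with $nm\tau\le\varepsilon$.

**Lemma 1.** *Suppose that in each round $\Phi_\tau$ never exceeds its value at the start of the round. Then $\zeta\|y\|_2^2=O(L)$ throughout. If each round ends with optimality gap at most $1$ for $\Phi_\tau/\tau$, then each starts with gap $O(n^2L)$.*

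*Proof.* Substituting $x=a_ib_j+\zeta$ in the definition of $\chi_\tau$ gives $\Phi_\tau(y)\ge\frac\zeta4\|y\|_2^2-O(L)$. Initially $\Phi_\tau(0)=O(L)$. Wherever $\Phi_\tau\le L^2$ we therefore have $\|y\|_2\le U^{O(1)}$ and $|\partial_\tau\chi_\tau|=|\ln x_\tau|=O(L)$. Halving $\tau$ changes $\Phi_\tau$ at such a point by $O(nm\tau L)$. These changes sum to $O(L)$, which proves the first claim. The same estimate at the current point and at the new minimiser proves the second. ∎

**Expanders.** A multigraph is a *$\phi$-expander* if every cut has at least $\phi$ times as many edges as the smaller of the degree sums of its two sides.

**Lemma 2.** *In a $\phi$-expander, let $\bar h$ be a degree-weighted median of a vector $h$. Then $\sum_v\deg(v)\,q(h_v-\bar h)\le4\phi^{-2}\sum_{uv}q(h_u-h_v)$.*

*Proof.* Assume $\bar h=0$, call the left side $Q$, and put $g_v=\operatorname{sign}(h_v)q(h_v)$. Integrating the expansion inequality over the level sets of $g$ gives $\phi Q\le\sum_{uv}|g_u-g_v|$. With $\mu=\min\{1,\max\{|h_u|,|h_v|\}\}$,
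$$|g_u-g_v|\le2\mu|h_u-h_v|\le\tfrac\phi2\mu^2+\tfrac2\phi q(h_u-h_v).$$
Since $\mu^2\le q(h_u)+q(h_v)$, summing over the edges proves the claim. ∎

We use the following deterministic results, for multigraphs of size $n^{O(1)}$.

**Theorem 1** (Chuzhoy et al. [8], with their trade-off parameter a large constant). *There is $\phi=(\log n)^{-O(1)}$ such that the vertices of an $s$-edge graph can be partitioned in time $\widetilde O(s^{21/20})$ into sets inducing $\phi$-expanders, with at most $s/2$ edges between the sets. Also, a bounded-degree $\Omega(1)$-expander on any number $t$ of vertices can be built in time $O(t)$.*

Repeating on the leftover edges partitions all edges into $\phi$-expanders, with each vertex in $O(\log n)$ of them.

**Theorem 2** ([15, Theorem 1.3]). *Let a $\phi_0$-expander with $s$ edges undergo $i\le\phi_0s/10$ online edge deletions. In total time $O(i\log s/\phi_0^2)$ one can maintain a growing set of pruned vertices, of degree sum at most $8i/\phi_0$, such that the remaining vertices and edges form a $\phi_0/6$-expander.*

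**Theorem 3** ([3, Definition 5.2 and Theorem 5.4]). *There are $\alpha=2^{O(\log^{5/6}n\log\log n)}$ and a data structure for a graph with capacities $u_e$, a vertex gradient $\hat g\perp\mathbf 1$, potentials $y$ and a parameter $\xi>0$, all of quasi-polynomial range, with the following operations.*

- *It supports edge insertions and deletions, gradient changes at pairs of vertices, and queries of $y_v$.*
- *After each update it returns numbers $(g,u)$ for an implicit vertex set $S$, with $g=\langle\hat g,\mathbf 1_S\rangle$, $u$ at least the capacity of the cut $S$, and $g/u\le\alpha^{-1}\min_p\langle\hat g,p\rangle/\sum_eu_e|p_e|$.*
- *A toggle adds $(\xi/u)\mathbf 1_S$ to $y$. It then reports a set containing every edge for which $u_ey_e$ has changed by at least $\xi/25$ since its insertion or last report.*

*The amortised time and number of reports per operation are $\widetilde O(\alpha)$.*

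This is the statement of [3] with all capacities divided by $\xi$.

**Parameters.** Let $K=\lceil\log^{0.9}n\rceil$ and $\Delta=1/(10\log n)$, and let $\kappa$ be the largest power of two below $\phi^2/\log^2n$. Let $\eta_k=U^{-c(k+1)}$ for a large constant $c$, and $H=2\lceil\log(1/\eta_K)\rceil+2$. Two polylogarithmic powers of two, $I$ and then $J\gg I$, are fixed later, and $d=J^4$. Until Section 3.5, the factors hidden by $\widetilde O$ do not depend on $I$, $J$ or the recursion depth $k$.

### 3.2 Sparse models

Given an objective $F$, a point $y$ and a depth $k<K$, we build a *model* $\widetilde F$ as follows.

1. Group the terms other than anchors by weight $w$ and by *scale* $\sigma$, the largest power of two not exceeding $\ell_e(y_e)$.
2. Split the vertices into blocks of size $B=d^{k+2}$. Split each group by the pair of blocks containing the ends of a term, and further into chunks of $d^2B$ terms, with at most one smaller chunk per pair. Partition each chunk into $\phi$-expanders, called *pieces*.
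3. In a piece $P$, give each vertex with $\deg_P(v)\ge d$ a set of $\lceil\deg_P(v)/d\rceil$ *tokens*. Each term with tokens at both ends is assigned to one token at each end, at most $d$ terms per token. Such a term is *frozen*: it is replaced by its tangent at $y$.
4. Join the tokens of $P$ by a bounded-degree $\Omega(1)$-expander $\Gamma_P$. For each edge $e$ of $\Gamma_P$, add a *monitor* between the owners of its two tokens:
$$\psi_e(x)=\kappa^3dw\,\big(s_e-\ln(1+s_e)\big),\qquad s_e=\frac{|x-y_e|}{\kappa^2\sigma}.$$

A monitor is a term of weight $\kappa^3dw\ge w$ and length $\kappa^2\sigma(1+s_e)$. We call $s_e$ its *strain*. Monitors with equal ends are zero and are omitted. Let $R$ be the sum of the monitors added.

A monitor is *intact* until the algorithm *trips* it. A tripped monitor remains a term, but its edge is deleted from $\Gamma_P$ and Theorem 2 is applied. When the deletion budget of that theorem runs out, all tokens of $P$ are pruned. Each frozen term $e$ assigned to a pruned token is *thawed*: we add the term $D_e(\cdot,x)$ to the model, where $x$ is the current potential difference across $e$. Thawing changes neither the value nor the gradient at the current point, and it can only increase the function elsewhere.

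There will be only $\widetilde O(1)$ groups (Lemma 4). The number of chunks is then at most $|F|/(d^2B)+\widetilde O(n^2/B^2)$, and each has at most $2B$ vertices. A vertex without tokens leaves fewer than $d$ terms of its piece unfrozen. So initially
$$|\widetilde F|=\widetilde O\big(|F|/d+n^2/d^{k+1}\big),\quad\text{and building }\widetilde F\text{ costs }\widetilde O\big(|F|\,d^{(k+4)/20}\big).\tag{7}$$

In the next lemma, $F$ and $\widetilde F$ may both have received the same extra terms since the construction. The quantity $V_F(y,\cdot)$ refers to the original $F$.

**Lemma 3.** *Suppose that the intact monitors of this model have so far had strain at most $2$. Let $y'=y+h$ be the current point, $Z$ the set of terms frozen at the construction, and $W$ the weight of those thawed since. There is $\rho=O(\kappa^2\log n)$ for which the following hold.*

1. *Every term that is still frozen has $|h_e|\le\rho\sigma_e$.*
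2. *$W$ is at most $\widetilde O(1)$ times the weight of the tripped monitors.*
3. *$\sum_{e\in Z}w_eq(h_e/\sigma_e)=\widetilde O(R(y'))$ and $\widetilde F(y')\ge F(y')+R(y')/2$.*
4. *For all $z$, $\ \langle\nabla F(y')-\nabla\widetilde F(y'),y'-z\rangle\le\frac1{16}V_F(y,z)+\widetilde O(R(y')+W)$.*

*Proof.* The unpruned tokens of a piece form an $\Omega(1)$-expander of intact monitors. Its diameter is $O(\log n)$, which gives claim 1. Each trip prunes $O(1)$ tokens on average, each holding at most $d$ terms, which gives claim 2.

For claim 3, apply Lemma 2 to each $\Gamma_P$ and use (4):
$$\sum_{e\in Z}w_e\,q\Big(\frac{h_e}{\kappa^2\sigma_e}\Big)\le O(1)\sum_P dw\sum_{e\in\Gamma_P}q(s_e)\le O(\kappa^{-3})R(y').\tag{8}$$
This proves the first part.

We have $F-\widetilde F=\sum_{e\in Z}A_e-R$. Here $A_e=D_e(\cdot,y_e)$ if $e$ is frozen, and $A_e$ is the tangent of this function at the thawing point otherwise. Put $r_e=|h_e|/\sigma_e$. By claim 1 and (5),
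$$A_e(y_e')\le2w_e\min\{r_e^2,\rho r_e\}\le2\rho\kappa^2w_e\,q(r_e/\kappa^2).$$
Since $\rho/\kappa\to0$, (8) gives $\sum_e A_e\le R/2$.

For claim 4, put $p=z-y$, so that $y'-z=h-p$. We have $\langle\nabla R(y'),h\rangle\ge0$, and a monitor has $|\psi_e'|\le\kappa dw\min\{s_e,1\}/\sigma$. By (3),
$$-\langle\nabla R(y'),h-p\rangle\le\kappa\sum_Pdw\sum_{e\in\Gamma_P}\big(q(p_e/\sigma)+q(s_e)\big).$$
A vertex owns at most $2\deg_P(v)/d$ tokens. So Lemma 2, now applied to $P$, gives
$$d\sum_{e\in\Gamma_P}q(p_e/\sigma)\le O(\phi^{-2})\sum_{e\in P}q(p_e/\sigma).$$
The contribution of $R$ is therefore at most $O(\kappa\phi^{-2})V_F(y,z)+\widetilde O(R(y'))$.

Finally, (5) gives $|A_e'|\le\kappa w_e\nu_e/\sigma_e$, with $\nu_e=2r_e/\kappa\le1$ for frozen terms and $\nu_e=1$ for thawed ones. By (3) and claim 3,
$$\sum_eA_e'\cdot(h_e-p_e)\le4\kappa V_F(y,z)+\widetilde O(R(y')+W).$$
As $\kappa\phi^{-2}\to0$, claim 4 follows. ∎

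### 3.3 The recursive algorithm

All procedures move one shared current point. A round of Section 3.1 is the call Minimise$(\Phi_\tau/\tau,0)$.

> **Algorithm 1.** Minimise$(F,k)$
>
> Run $I$ *windows*. Each window consists of $H$ calls of Step$(F,k)$.

> **Algorithm 2.** Step$(F,k)$
>
> 1. Let $y$ be the current point. If $k=K$, run Algorithm 3 and return.
> 2. Build the model $\widetilde F$ at $y$, and put $g(z)=-\langle\nabla F(y),z-y\rangle$.
> 3. For each *stage* $s=1,\dots,JH$, call Minimise$(G_s,k+1)$, where
> $$G_s=\widetilde F-F(y)+\pi_sg,\qquad\pi_s=(1-1/J)^s.$$
> 4. Discard the model and its monitors.

The calls of Minimise, the windows and the Steps are the *nodes* of a tree with at most $3K+3$ levels. A node at level $j$ opens with a *check*. It trips every intact monitor in its objective whose strain is at least $\theta_j=1+j\Delta$.

A term thawed in some model is also added to the objectives and models of all nodes running below the Step that built that model. Objectives thus grow during a call. A monitor is an ordinary term for deeper Steps, which may freeze it.

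> **Algorithm 3.** The Step at depth $K$, at tree level $j$
>
> Whenever an intact monitor is in the objective at the start, or joins it later, attach to it an auxiliary term $\frac12\kappa w_e\big((x-x_e)/\ell_e^0\big)^2$. Here $x_e$ is its potential difference at that moment, and $\ell^0_e$ is its length at zero strain. Let $A$ be the objective plus the auxiliary terms, and let $M$ be the initial value of $|F|$.
>
> For powers of two $\beta$, increasing from about $\eta_K$ to $\kappa/64$, run an *epoch*:
>
> 1. Initialise Theorem 3 with $\xi=\beta/\alpha$, the gradient of $A$, and capacities $u_e=\sqrt{\psi_e''}$.
> 2. If $g/u>-4\xi$, discard the auxiliary terms and return. Otherwise toggle.
> 3. Refresh the derivative and capacity of each reported term. If it is an intact monitor of strain at least $\theta_{j+1}$, trip it, delete its auxiliary term, and insert the terms that thaw.
> 4. Go back to line 2, but end the epoch after $\lceil\alpha^2M\rceil$ toggles if $\beta<\kappa/64$.

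Between refreshes, (5) bounds the error in the derivative of a term by $2\xi u_e/25$. A toggle has $\sum_eu_e|\Delta y_e|\le\xi$. By (5) it changes $A$ by at most
$$-4\xi^2+\tfrac2{25}\xi^2+\xi^2\le-2\xi^2.\tag{9}$$

**Lemma 4.** *The following hold throughout the run.*

1. *After the check of a node at level $j$, the intact monitors in its objective have strain below $\theta_j$. An intact monitor frozen by a Step at level $j$ has strain below $\theta_j+\Delta/2$ until it thaws. All intact monitors have strain at most $2$.*
2. *During Step$(F,k)$, the current objective at the current point is at most $F(y)$.*
3. *All weights are powers of two in $[1,n]$, and all lengths at visited points lie in $[U^{-O(1)},U^{O(1)}]$. All objectives are $U^{-O(1)}$-strongly convex and $U^{O(1)}$-smooth, with gradients $U^{O(1)}$ at visited points.*

*Proof.* We argue by induction on time. The point moves only in Algorithm 3. There, an intact monitor in the objective has strain at most $\theta_{j+1}+O(\xi)\le2$.

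Now pass through the running Steps from the deepest to the shallowest. The intact monitors of each are in the objective of Algorithm 3 or frozen by a deeper Step. So they have strain at most $2$, and Lemma 3 applies to this Step. A monitor that it froze had scale at most $3\ell_e^0$, so its strain has changed by at most $3\rho<\Delta/2$. In particular, monitors thawed by a check are already below the threshold of that check. This proves claim 1.

At depth $K$, claim 2 follows from (9). For $k<K$, write $G_s=\mathcal B-(1-\pi_s)g$, where $\mathcal B\ge0$ is a sum of functions $D_e$. For $s\ge1$, the inequality $G_s\le0$ at a point implies $g\ge0$ there. It then also implies $G_{s+1}\le0$ and $\widetilde F\le F(y)$ there. Starting from $G_1(y)=0$ and using claim 2 for the children, we get throughout the Step
$$G_s\le0,\qquad g\ge0,\qquad F+R/2\le\widetilde F\le F(y)\tag{10}$$
at the current point. The last part uses Lemma 3. This proves claim 2.

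Lemma 1 now bounds all visited points by $U^{O(1)}$. Weights are at most $d^K=n^{o(1)}$. Lengths are at least $(\kappa^2/2)^K\min\{\sqrt{\gamma\tau},\sqrt{\tau/\zeta}\}$. At most $2^{O(K)}n^2$ terms exist at any time, and the anchors give strong convexity. Each level of recursion adds at most $U^{O(1)}$ to the gradient. This proves claim 3. ∎

The exponents in claim 3 do not depend on $c$. We take $c$ so large that every quantity of the form $U^{O(1)}\eta_{k+1}$ below is at most $\eta_k/U$.

### 3.4 Convergence

The *decrease* of a node is its initial objective at its initial point minus its final objective at its final point. It is nonnegative by Lemma 4.

The *entry* of a term into a node is the start of the node, or the moment the term joins the node's objective if that is later. The *movement* of a node is $\sum_ew_e(s_e^{\rm end}-s_e^{\rm entry})^2$, summed over the monitors in its objective that are intact at its end.

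**Lemma 5.** *Split a Step into its stages, or a window or a call of Minimise into its Steps. Suppose there are $t$ parts, of total movement $\mu$. Then the checks of the children of this node trip monitors of total weight $\widetilde O(t\mu)$.*

*Proof.* Let the node have level $j$. By Lemma 4, such a monitor has strain below $\theta_j+\Delta/2$ when it first appears in the objective of a part. It has strain at least $\theta_j+\Delta$ when tripped. By the Cauchy–Schwarz inequality, it contributes at least $w_e\Delta^2/(4t)$ to $\mu$. ∎

**Proposition 1.** *Suppose that, after its check, Step$(F,k)$ goes from $(F,y)$ to $(F',y')$ with decrease $\delta$. Put $\bar\delta=\delta+\eta_k$.*

- *(a) Its movement is $\widetilde O(\bar\delta)$.*
- *(b) The monitors tripped after its check have total weight $\widetilde O(\bar\delta)$.*
- *(c) For all $z$, $\ \langle\nabla F'(y'),y'-z\rangle\le\frac1{16}\big(V_F(y,z)+V_{F'}(y',z)\big)+\widetilde O(\bar\delta)$.*
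- *(d) If $k<K$, the values $\bar\delta$ of the depth-$(k+1)$ Steps inside it sum to $O(\bar\delta/J)$.*

We first show what the proposition gives for Algorithm 1.

**Lemma 6.** *If Proposition 1 holds at depth $k$, then for a suitable $I=\widetilde O(1)$ the call Minimise$(F,k)$ ends with optimality gap $\widetilde O(\eta_k)$ for its final objective.*

*Proof.* Consider a window with decrease $\delta_{\rm w}$. Let $y^0,\dots,y^H$ be its iterates. For $i<H$, let $F_i$ be the objective after the check of Step $i+1$, and let $F_H$ be the final objective. Let $z$ minimise $F_H$, and put $V_i=V_{F_i}(y^i,z)$ and $E=\delta_{\rm w}+\eta_k$.

By (a), (b), Lemma 5 and Lemma 3, the terms of $F_H-F_0$ have total weight $\widetilde O(E)$. Write $F_H-F_i=\sum_e\omega_e$, where each $\omega_e\ge0$ is a thawed term. Such a term was still frozen at $y^i$, so $\omega_e(y^i_e)\le w_e$ by Lemma 3 and (5). Since $\nabla F_H(z)=0$, convexity gives
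$$-\langle\nabla F_i(z),y^i-z\rangle=\sum_e\omega_e'(z_e)(y^i_e-z_e)\le\sum_e\omega_e(y_e^i)=\widetilde O(E).$$
A check does not change the gradient and can only increase $V$. So (6) and (c) give
$$\tfrac14V_i\le\tfrac1{16}(V_{i-1}+V_i)+\widetilde O(E),\qquad\text{that is,}\qquad V_i\le\tfrac13V_{i-1}+\widetilde O(E).$$
By Lemma 4, $V_0\le U^{O(1)}$. Hence $V_{H-1}$ and $V_H$ are $\widetilde O(E)$. By convexity and (c), the gap at the end of the window satisfies
$$\mathrm{gap}_{\rm end}\le\langle\nabla F_H(y^H),y^H-z\rangle\le\Lambda(\delta_{\rm w}+\eta_k),\qquad\Lambda=\widetilde O(1).$$

Thawing can only raise the minimum, so also $\mathrm{gap}_{\rm end}\le\mathrm{gap}_{\rm start}-\delta_{\rm w}$. Combining the two bounds,
$$\mathrm{gap}_{\rm end}\le\frac{\Lambda}{\Lambda+1}(\mathrm{gap}_{\rm start}+\eta_k).$$
The initial gap is $U^{O(1)}$, so $I=O(\Lambda H)$ windows suffice. ∎

*Proof of Proposition 1.* We use downward induction on $k$.

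**Depth $K$.** A monitor is tripped only after its strain has grown by $\Delta/2$ since its entry. Deleting its auxiliary term therefore lowers $A$ by at least $\kappa w_e\Delta^2/8$. Thus $\delta$ is at least the sum of these amounts, the final auxiliary terms, and the gains (9) of all toggles. This proves (a) and (b).

Suppose the algorithm returns in epoch $\beta$. Either this is the first epoch, and $\beta^2M\le\eta_K$, or the previous epoch gained at least $\beta^2M/2$. With (b) and Lemma 3, this gives $\beta^2|F'|=\widetilde O(\bar\delta)$.

Put $p=z-y'$. The stopping rule gives $|\langle\nabla A(y'),p\rangle|\le5\beta\sum_eu_e|p_e|$, summed over all terms of $A$. The capacity of an auxiliary term is at most $\sqrt{w_e}/\ell_e(y'_e)$, taken for its monitor $e$. So by (3),
$$|\langle\nabla A(y'),p\rangle|\le15\beta\sum_{e\in F'}\frac{\sqrt{w_e}\,|p_e|}{\ell_e(y_e')}\le\kappa V_{F'}(y',z)+\frac{225\beta^2|F'|}\kappa .$$
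An auxiliary term has derivative at most $12\kappa w_e\nu_e/\ell_e(y_e')$ in absolute value, where $\nu_e=|y_e'-x_e|/(4\ell_e^0)\le1$. By (3), these terms contribute at most $12\kappa V_{F'}(y',z)+O(\delta)$. This proves (c).

**Depth $k<K$, claim (d).** Let $S=JH$. Let $y^s$ be the point after stage $s$, with $y^0=y$, and put $g_s=g(y^s)$. Let $\delta_s$ be the decrease of stage $s$. Let $\mathcal B_s=\sum_eD_e(y_e^s,x_e^{\rm entry})$, summed over the terms of the model at the end of that stage.

We have $\nabla G_0(y^0)=0$. By Lemma 6 and smoothness, $\|\nabla G_s(y^s)\|_2^2\le U^{O(1)}\eta_{k+1}$ for every $s$. Applying (3) to the anchors gives, for every $p$,
$$|\langle\nabla G_s(y^s),p\rangle|\le\frac1{16}\sum_{e\text{ an anchor}}q(p_e/\ell_e)+U^{O(1)}\eta_{k+1}.\tag{11}$$
Since $G_s=G_{s-1}-\pi_{s-1}g/J$, expanding around $y^{s-1}$ gives the identity
$$-\delta_s=\langle\nabla G_{s-1}(y^{s-1}),y^s-y^{s-1}\rangle+\mathcal B_s-\frac{\pi_{s-1}}J(g_s-g_{s-1}).$$
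By (11) and (4),
$$\delta_s+\tfrac12\mathcal B_s\le\frac{\pi_{s-1}}J(g_s-g_{s-1})+U^{O(1)}\eta_{k+1}.\tag{12}$$

It remains to sum the right side. Let $v_s$ be the value of $G_s$ at the end of stage $s$. Then $v_1\le0$ and $v_{s+1}\le v_s-(\pi_s-\pi_{s+1})g_s$. By (10), $v_S\ge F'(y')-F(y)=-\delta$. Hence
$$\sum_{s<S}(\pi_s-\pi_{s+1})g_s\le\delta.$$
Summation by parts, with $g_s\ge0$ and $\pi_{s-1}-\pi_s\le2(\pi_s-\pi_{s+1})$, yields
$$\sum_{s=1}^S\pi_{s-1}(g_s-g_{s-1})\le2\delta+\pi_{S-1}g_S.$$
The last term is at most $U^{O(1)}\eta_{k+1}$ by the choice of $H$. So (12) gives
$$\sum_s(\delta_s+\mathcal B_s)=O(\bar\delta/J).\tag{13}$$
Each $\delta_s$ is the sum of the decreases of the Steps in stage $s$. This proves (d).

**Claim (a).** On strains at most $2$, a monitor has $\psi_e''\ge w_e/(3\ell_e^0)^2$. So stage $s$ has movement $O(\mathcal B_s)$. By (13) and the Cauchy–Schwarz inequality, the monitors of $F'$ that this Step did not freeze contribute $O(S\bar\delta/J)=\widetilde O(\bar\delta)$ to its movement.

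For a monitor that it did freeze, the strain changes by at most $\min\{2,3|y'_e-y_e|/\sigma_e\}$. These monitors contribute $\widetilde O(R(y'))$ by Lemma 3, and $R(y')\le2\delta$ by (10).

**Claim (b).** Let $\Lambda_1$ be the factor in (b) at depth $k+1$. The trips are of three kinds.

- The checks of the stages trip weight $\widetilde O(S\sum_s\mathcal B_s)=\widetilde O(\bar\delta)$, by Lemma 5 and (13).
- The checks of the windows and Steps in these stages trip weight $\widetilde O(I\bar\delta/J)$, by Lemma 5, (d), and (a) at depth $k+1$.
- Trips inside those Steps have weight $O(\Lambda_1\bar\delta/J)$, by (d).

Take $J\ge I$, and larger than an absolute constant. The total is then at most $(\Lambda_0+\Lambda_1/2)\bar\delta$, where $\Lambda_0=\widetilde O(1)$ does not depend on $I$, $J$ or $k$. Enlarge $\Lambda_0$ to cover depth $K$. Then $\Lambda_1=2\Lambda_0$ is valid at every depth.

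**Claim (c).** We have $\nabla\widetilde F(y')=\nabla G_S(y')+\pi_S\nabla F(y)$, whose squared norm is at most $U^{O(1)}\eta_{k+1}$. As in (11),
$$\langle\nabla\widetilde F(y'),y'-z\rangle\le\tfrac1{16}V_{F'}(y',z)+\eta_k.$$
Add claim 4 of Lemma 3. In it $R(y')\le2\delta$, and $W=\widetilde O(\bar\delta)$ by (b). This proves (c).

None of the factors in (a)–(c) depends on $I$, $J$ or $k$. So one value of $I$ serves in Lemma 6 at all depths, and $J$ can be chosen after it. ∎

### 3.5 Arithmetic complexity

Fix $J=(\log n)^{O(1)}$ larger than $1/\kappa$, $IH^2$, and the squares of all the factors hidden above. From now on $\widetilde O$ may hide powers of $J$.

Over the whole run, let $N_k$ be the number of Steps at depth $k$. Let $\Sigma_k$ be the sum of their values $\bar\delta$, and $M_k$ the sum of the sizes of their input objectives. By Lemmas 1 and 6,
$$N_0=\widetilde O(1),\qquad\Sigma_0=\widetilde O(n^2),\qquad M_0=\widetilde O(n^2).$$

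A Step contains $JH\cdot IH\le J^2$ Steps of the next depth. So $N_k\le N_0J^{2k}$, and (d) gives $\Sigma_k\le\Sigma_0J^{-k/2}$. The input of each inner Step consists of the initial model and the terms thawed since. By (7), (b), Lemma 3 and $d=J^4$,
$$M_{k+1}\le J^3\Big(\frac{M_k}{J^4}+\frac{N_kn^2}{J^{4k+4}}+\Sigma_k\Big).$$
By induction,
$$M_k+\Sigma_k=\widetilde O(n^2)\,J^{-k/2},\tag{14}$$
with a hidden factor independent of $k$.

The checks and gradient evaluations are linear in the sizes of the objectives. Pruning and thawing cost $\widetilde O(1)$ per unit of tripped weight. By (7) and (14), all work outside Algorithm 3 is therefore
$$\sum_{k\le K}\widetilde O(n^2)\,J^{-k/2}\,J^{(k+4)/5}=\widetilde O(n^2).$$

Algorithm 3 has $\widetilde O(1)$ epochs. Each but the last has $O(\alpha^2M)$ toggles, and the last has $\widetilde O(\alpha^2\delta)$ by (9). The total cost at depth $K$ is thus $\widetilde O(\alpha^{3})(M_K+\Sigma_K)$. Since $J^{K/2}\ge2^{\log^{0.9}n}\ge\alpha^3$, this is also $\widetilde O(n^2)$.

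It remains to recover a plan. At the final point, put $x_{ij}=x_\tau(c_{ij}+y_i-y_j)$. Up to sign, the gradient of $\Phi_\tau$ is the vector of marginal errors of $X$ plus the gradient of the anchors. By Lemma 6, the gradient is $O(\varepsilon)$ in $\ell_1$-norm. By Lemma 1, the part due to the anchors is $O(\sqrt{\zeta nL})=O(\varepsilon)$. So the marginals of $X$ are within $O(\varepsilon)$ of $(a,b)$.

The definition of $x_\tau$ gives $c_{ij}+\gamma x_{ij}=\tau/x_{ij}-y_i+y_j$. For any $X'\ge0$ with the same marginals as $X$, it follows that
$$f(X)-f(X')\le\langle C+\gamma X,X-X'\rangle=\sum_{i,j}\frac\tau{x_{ij}}(x_{ij}-x_{ij}')\le nm\tau\le\varepsilon.\tag{15}$$

The rounding procedure of [1, Lemma 7] takes $O(nm)$ operations. It gives a nonnegative matrix prescribed marginals, and moves it in $\ell_1$-norm by at most twice its marginal error. Use it to round $X$ to a plan $\widehat X$. For the analysis, also round an optimal plan $X^*$ to a matrix $X'$ with the marginals of $X$. The function $f$ is $O(1)$-Lipschitz in $\ell_1$-norm on these matrices, so (15) gives $f(\widehat X)\le f(X^*)+O(\varepsilon)$. We have proved the main result.

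**Theorem 4.** *Fix a constant $p$. There is a deterministic algorithm that, given $a$, $b$, $C$, any $\gamma\ge0$ and any $\varepsilon>0$ with $\varepsilon\ge2^{-(\log n)^p}(\|C\|_\infty+\gamma)$, returns an $\varepsilon$-optimal plan for problem (2) in*
$$n^2(\log n)^{O(1)}$$
*arithmetic operations. In particular, this holds for problem (1).*

**Corollary 1.** *A transportation or assignment problem with at most $n$ sources and $n$ destinations, and with integer data at most $2^{(\log n)^{O(1)}}$, can be solved exactly and deterministically in $\widetilde O(n^2)$ operations.*

*Proof.* Theorem 4 gives a fractional solution within $1/2$ of the optimum. Deterministic flow rounding [11] turns it into an integral solution of no greater cost in $O(n^2\log n)$ operations. The cost of this solution is an integer, so it is optimal. ∎

The factor $n^2$ is necessary. Take $m=n\ge8$, uniform marginals and the all-ones cost matrix. Suppose a deterministic algorithm reads at most $n^2/2$ entries and outputs $X$. Average over the $n$ cyclic diagonals. For one of them, the fraction of unread entries exceeds the mass of $X$ on it by at least $1/2-1/n$. Setting those unread entries to zero leaves the output unchanged and makes its error larger than $1/4$.

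## 4 Discussion

For square problems, Theorem 4 determines the deterministic arithmetic complexity of Euclidean-regularised OT up to logarithmic factors, uniformly in the regularisation parameter. Compared with [14], it removes a factor of $n$ and the polynomial dependence on $1/\varepsilon$. Compared with [3, 4], it removes the superpolylogarithmic overhead. For problem (1) it matches the randomised bounds of [5, 6, 17] up to logarithmic factors, and we claim no speed-up over them.

The result is theoretical. The exponent of $\log n$ is large, we count real arithmetic operations, and we have not implemented the algorithm. Two natural next steps are a deterministic $\widetilde O(nm)$ bound when $m\ll n$, and a method of the same complexity that is simple enough to compete with the algorithms of [14] in practice.
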